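\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newcommand{\Pp}{P_{pos}}
\newcommand{\Pn}{P_{neg}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{How Much Better do Larger Models Generalize?\\ Tight Bounds via XOR Detection in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brutzkus and Globerson proved that a large max-pooling network generalizes better than a small one in the XOR detection problem. Their theorem requires two dimensional filters, a hinge margin of at least $8$, and training points that contain every pattern allowed by their label. We strengthen this theorem and extend it to orthogonal patterns in any dimension. We find the margin threshold for recovering the target and, in the original problem, the exponential rate at which the failure probability decays with width. Both are sharp as the step size vanishes. We then analyze random training sets whose points contain only a few of the discriminative patterns. There, networks of every width reach zero training loss, and we prove matching upper and lower bounds on the sample complexity. It is inversely proportional to the width until an explicit saturation point. This gives a gap that is polynomial in the filter dimension at fixed accuracy and confidence.
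\end{abstract}

\section{Introduction}

Of two networks that fit the same training set, the larger one often has the lower test error. To prove such a statement one must follow gradient descent to a global minimum in both networks, and bound the error of the smaller network from below.

Brutzkus and Globerson \cite{BG19} did this for the XOR detection problem (XORD), in which a convolutional network with $2k$ filters must decide whether its input contains one of the patterns $(1,1)$ and $(-1,-1)$. Their main theorem concerns \emph{diverse} training sets, where each point contains all patterns compatible with its label. It states that if $k\ge120$ and the hinge margin is $\gamma\ge8$, then gradient descent recovers the target with probability at least about $1-16e^{-8}$. A lower bound for $k=2$ then gives a sample complexity gap. This gap is large only when almost all points are diverse, in which case the guaranteed error of the small network is close to zero. They propose higher dimensional filters and non-binary data as directions for future work.

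In this work we consider filters of dimension $n$, with $2r$ positive patterns and $d$ patterns per input. The architecture, the loss and the algorithm are unchanged. We first improve the recovery theorem. For small step size and initialization, the margin threshold on diverse sets is $\gamma=2r-1$. A constant factor above it, width $O(n\log n)$ suffices, and this order is optimal when $r\ge n/2$. In the original problem the threshold is $\gamma=1$, and we determine the exponent of the failure probability. We also prove recovery when only a fraction of the positive training points are diverse.

We then turn to random inputs in high dimension, where no positive point is diverse. In the range specified in Corollary~\ref{cor:gap}, the number of samples needed for test error $\epsilon$ is
\[
\Theta\left(1+\frac rd\left(\frac1\gamma+\frac{\log(1/\epsilon)}{\min\{k,d\}}\right)\right).
\]
For example, there is a distribution on which a large network learns from $O(1)$ samples, while a network with $k=2$, which can express the target and does fit the data, needs $\Omega(\sqrt n)$.

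Informally, a filter learns at most one pattern from each positive example, namely the one it preferred at initialization. One pattern is enough to fit the example, so a small network ignores the rest. In a large network different filters prefer different patterns, and each example is used many times. The margin matters because these filters share it, and a test point must collect enough shares to overcome the negative filters.

\section{Related Work}

The closest work is \cite{BG19}, and we know of no later improvement of its XORD theorems. We take from it the model, the division of the analysis into exploration and clustering, and the use of symmetries of the initialization, which appears there in the lower bound for $k=2$.

The same authors later studied max-pooling networks on orthogonal patterns of any dimension \cite{BG21}. That work has one discriminative pattern per class, trains layer by layer, and gives a sample complexity upper bound at width cubic in the filter dimension. Our use of filters that are ``lucky'' at initialization follows it. Upper bounds are also known for fully connected networks on XOR type data \cite{JT20,G24}. These results do not separate two widths that both fit the data.

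Edelman et al.\ \cite{E23} prove a trade-off between width and data for sparse parities. Their upper bounds vary the sparsity of the initialization together with the width. Their lower bound is a statistical query bound, with adversarial gradient noise and a limited number of steps. Our two bounds match, and both concern exact gradient descent run to zero loss. Allen-Zhu and Li \cite{AL23} show that a network may fit its data with a random subset of redundant features, so that an ensemble generalizes better. Our mechanism is similar in spirit, but acts among the filters of a single network.

\section{The XORD Problem in Any Dimension}

\paragraph{\underline{Patterns and Labels:}} Let $r,s\ge1$ and $n=r+s$. Fix orthogonal vectors $o_1,\dots,o_n\in\mathbb R^n$ of a common norm $\omega>0$. The positive and negative \emph{patterns} are
\[
\Pp=\{\pm o_1,\dots,\pm o_r\},\qquad \Pn=\{\pm o_{r+1},\dots,\pm o_n\}.
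\]
A point $x=(x_1,\dots,x_d)$ is a sequence of $d$ patterns, and $A_x$ is the set of positive patterns in it. Its label $f^*(x)$ is $1$ if $A_x\ne\emptyset$ and $-1$ otherwise. The original problem is $r=s=1$, $o_1=(1,1)$, $o_2=(1,-1)$. Rows of Hadamard matrices give binary examples in higher dimension, but the patterns need not be binary.

\begin{definition}[\textbf{Complete and Diverse Points}]
A point is \emph{complete} if it contains every negative pattern. It is \emph{diverse} if it is complete and $A_x$ is $\emptyset$ or $\Pp$. A training set is complete, or diverse, if all its points are.
\end{definition}

\paragraph{\underline{Neural Architecture:}} With $\sigma(z)=\max\{z,0\}$, the network is
\[
N_W(x)=\sum_{j=1}^k\Big[\max_l\sigma(w^{(j)}\cdot x_l)-\max_l\sigma(u^{(j)}\cdot x_l)\Big].
\]
It realizes $f^*$ already for $k=2$: take $w^{(1)}=-w^{(2)}=3\sum_{i\le r}o_i$ and $u^{(1)}=-u^{(2)}=\sum_{i>r}o_i$.

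\paragraph{\underline{Training Algorithm:}} The training set has $m$ positive points $x^{(1)},\dots,x^{(m)}$ and a list $S_-$ of $m$ negative points. The weights are initialized IID from $\mathcal N(0,\sigma_g^2)$, and gradient descent with step size $\eta$ is applied to
\[
\ell(W)=\frac1m\sum_{i=1}^m\max\{\gamma-N_W(x^{(i)}),0\}+\frac1m\sum_{x\in S_-}\max\{1+N_W(x),0\}.
\]
An example is \emph{active} if its loss is positive, and only active examples contribute to the gradient. Write $N_t$ for the network at iteration $t$. Gradient descent \emph{converges} if it reaches $\ell=0$ at some first iteration $T$, after which it does not move. It \emph{recovers} $f^*$ if in addition $f^*(x)N_T(x)>0$ for all points $x$.

\paragraph{\underline{Notations:}} The \emph{response} of a filter $v$ to a pattern $p$ is $v\cdot p$. In units of responses, the step size is $\lambda=\eta\omega^2$ and the initial standard deviation is $\nu=\sigma_g\omega$. Throughout, $\kappa$ is a number such that
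\[
k\lambda\le\kappa\le\frac1{100s},\qquad \kappa<\gamma,
\]
and $\theta=\kappa/k$. Let $\cE$ be the event that all initial responses lie in $[-\theta,\theta]$. By the Gaussian tail bound, $\cE$ fails with probability at most
\[
\zeta=4kn\,e^{-\theta^2/(2\nu^2)}.
\]
Put $A_i=A_{x^{(i)}}$. For a filter $v$ and a set $A\subseteq\Pp$ define
\[
b(v)=\max_{q\in\Pn}v\cdot q,\qquad F_t(A)=\sum_{j=1}^k\max_{p\in A}\sigma(w^{(j)}_t\cdot p),\qquad F_t(\emptyset)=0 .
\]
The patterns preferred at initialization are
\[
h_j(i)=\arg\max_{p\in A_i}w_0^{(j)}\cdot p,\qquad h_j=\arg\max_{p\in\Pp}w_0^{(j)}\cdot p,\qquad q_j=\arg\max_{q\in\Pn}u_0^{(j)}\cdot q .
\]
An index $j$ is \emph{aligned} if $w_0^{(j)}\cdot h_j>b(w_0^{(j)})$. Let $K$ be the number of aligned indices, and $K_p$ the number of those with $h_j=p$. Logarithms are natural, and $\KL(a\|a')$ is the relative entropy between Bernoulli distributions.

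\section{XORD on Decoy Sets}

A training set that can be fitted by detecting only some of the patterns is called a decoy in \cite{BG19}. The following lemma identifies the patterns that gradient descent can learn from such a set. We say that a filter \emph{selects}, on a given point, the pattern of that point to which it has the largest response.

\begin{lem}\label{lem:store}
\textbf{One Pattern per Example.} Let the training set be complete and $p\in\Pp$. In each iteration, $\sigma(w_t^{(j)}\cdot p)$ increases by $\lambda/m$ times the number of active examples on which $w^{(j)}_t$ selects $p$. This number is always zero unless $p\in\{h_j(1),\dots,h_j(m)\}$.
\end{lem}

Note that $h_j(i)$ is the first element of $A_i$ in a random order attached to filter $j$. In this sense the network stores a min-hash sketch \cite{B97} of each example, and the width is the length of the sketch.

\section{XORD Theoretical Analysis}

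We first give conditions for exact recovery (Sec.~\ref{sec:over}) and show that on diverse sets they are sharp (Sec.~\ref{sec:small}). We then determine the sample complexity on random data (Sec.~\ref{sec:gap}). The proofs are in the appendix.

\subsection{Overparameterized Network}\label{sec:over}

Let $\psi(a)=\KL(a/4\,\|\,a)\ge a/4$ and $\xi=2s\,e^{-k\psi(1/(2s))}+e^{-k\psi(r/n)}$. The counts in the next lemma are binomial with success probabilities $r/n$ and $1/(2s)$, so it follows from the Chernoff bound and a union bound.

\begin{lem}\label{lem:explore}
\textbf{Exploration.} With probability at least $1-\xi$, we have $K>rk/(4n)$, and every negative pattern equals $q_j$ for more than $k/(8s)$ indices $j$.
\end{lem}

On a non-diverse set, the examples become active and inactive in a complicated order. The next lemma holds whatever this order is. Let $T_0\le\infty$ be the first iteration at which the negative examples are inactive.

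\begin{lem}\label{lem:cluster}
\textbf{Clustering Dynamics.} Let the training set be complete and assume $\cE$. There are numbers $U_t$ such that for all $t$ and $j$:
\begin{enumerate}
\item $0\le kU_t\le1+3\kappa$. Also $kU_t\ge1-3\kappa$ for $t\ge T_0$, and $k\lambda T_0\ge1-3\kappa$.
\item $U_t\le u_t^{(j)}\cdot q_j\le U_t+2\theta$, and $|u_t^{(j)}\cdot p|\le\theta$ for every pattern $p\ne\pm q_j$.
\item $b(w_t^{(j)})\le7\theta$. For $t\le T_0$, also $b(w_t^{(j)})\le\max\{b(w_0^{(j)}),\lambda\}$.
\end{enumerate}
\end{lem}

Define
\[
\tau_+=\frac{1+5\kappa}{\gamma+1-\kappa},\qquad \tau_-=\frac{1-\kappa}{\gamma+1+6\kappa},\qquad
\rho(\tau)=\frac sn+\frac rn\,e^{-\KL(\tau\|\frac1{2r})} .
\]

\begin{thm}\label{thm:main}
\textbf{Convergence, Recovery and Clustering.} Let the training set be complete, with at least a fraction $\mu>0$ of its positive points diverse. Consider the following cases.
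\begin{enumerate}
\item[(a)] $\mu=1$, and $\tau=\tau_+$.
\item[(b)] $r=1$, and $\tau=\frac{1+5\kappa}{\mu(\gamma-8\kappa)}$.
\item[(c)] $\mu\ge\frac12$, and $\tau$ is as in (b).
\end{enumerate}
In each case, if $0<\tau<\frac1{2r}$, then gradient descent recovers $f^*$ with probability at least
\[
1-2r\rho(\tau)^k-\xi-\zeta,
\]
from which $k(\lambda/\nu)^n$ is to be subtracted in case (c). In case (a), on the same event, $T\le\frac{10n(\gamma+1)}{rk\lambda}$, and for each aligned $j$ the angle between $w_T^{(j)}$ and $h_j$ is at most $\kappa\sqrt{n-1}/\gamma$.
\end{thm}

In case (a) the condition on $\tau$ reads $\gamma>2r-1+(10r+1)\kappa$. If $\tau\le(1-c)/(2r)$ for some $c\in(0,1)$, then $\KL(\tau\|\frac1{2r})\ge c^2/(4r)$ and so $\rho(\tau)\le1-c^2/(8n)$. Hence width $O(c^{-2}n\log(n/\delta))$ gives failure probability at most $\delta+\zeta$. Unlike in \cite{BG19}, the initialization need not be small relative to the step size.

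\subsection{Small Network or Small Margin}\label{sec:small}

\begin{thm}\label{thm:small}
Let the training set be diverse. Outside an event of probability at most $\zeta+(s/n)^k$, gradient descent converges, and each of the following conditions implies that for some $p\in\Pp$ it misclassifies all complete points with $A_x=\{p\}$.
\begin{enumerate}
\item[(a)] $\gamma<2r-1-(2r+6)\kappa$.
\item[(b)] $\{h_1,\dots,h_k\}\ne\Pp$.
\item[(c)] All initial responses lie in $(-\lambda/2,\lambda/2)$, and $\min_pK_p<\tau_-K$.
\end{enumerate}
\end{thm}

By (a), the margin threshold $2r-1$ is sharp as $\kappa\to0$. The $h_j$ are independent and uniform on $\Pp$. By the coupon collector theorem, (b) holds with probability tending to $1$ if $r\to\infty$ and $k\le(1-c)\,2r\log(2r)$ for a fixed $c>0$. Thus the order $n\log n$ of the width is optimal for $r\ge s$. Part (c) gives the exponent in the original problem.

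\begin{cor}\label{cor:xord}
\textbf{The Original XORD Problem.} Consider the original problem with a diverse training set, $\eta=c_\eta/k$, $\sigma_g\le c_\eta/(16k^{3/2})$ and $c_\eta\le\frac1{200}$. Take $\kappa=2c_\eta$, and let $P_k$ be the probability that $f^*$ is not recovered. If $\gamma>1+22c_\eta$, then
\[
\rho(\tau_-)^{k+o(k)}\le P_k\le6\rho(\tau_+)^k,\qquad\text{where }\ \rho(\tau)=\frac12+\frac1{4\,\tau^{\tau}(1-\tau)^{1-\tau}} .
\]
The upper bound holds for every $k$, and the lower bound is for fixed $\gamma,c_\eta$ as $k\to\infty$. If $2c_\eta<\gamma<1-16c_\eta$, then $P_k\ge1-2^{-k}-8ke^{-256k}$.
\end{cor}

Both $\tau_+$ and $\tau_-$ tend to $1/(\gamma+1)$ as $c_\eta\to0$, so the two exponents agree in this limit. For comparison, take the hypotheses of the main theorem of \cite{BG19}: $\gamma\ge8$, $c_\eta\le\frac1{410}$ and $k\ge120$. Then $\tau_+<0.114$ and $P_k\le6\cdot0.86^k<10^{-7}$, in place of about $5\cdot10^{-3}$. The number of iterations is at most $10(\gamma+1)/c_\eta$, in place of $28(\gamma+1+8c_\eta)/c_\eta$. The clustering angle is at most $2c_\eta/\gamma$, in place of order $\sqrt{c_\eta/\gamma}$.

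\subsection{A Tight Sample Complexity Gap}\label{sec:gap}

Let $\pi$ be the distribution that chooses $\Pp$ or $\Pn$ by a fair coin, and then a uniform pattern from the chosen set. Let $\cD_+$ and $\cD_-$ be the product distribution $\pi^d$ conditioned on the label being positive and negative. For $r=s=1$ these are the uniform distributions on the two classes. The training set consists of $m$ IID points from each, and the test error is
\[
\err=\tfrac12\prob_{\cD_+}[N_T(x)\le0]+\tfrac12\prob_{\cD_-}[N_T(x)\ge0].
\]

\begin{thm}\label{thm:curve}
\textbf{Test Error at Every Width.} For each $\delta\in(0,\frac12)$ there is a constant $C=C(\delta)$ with the following property. Assume that $k\ge1$, $\gamma\ge1$, $d\ge Cs\log n$, $1\le m\le r/(Cd)$, and
\begin{equation}\label{eq:hyper}
\kappa\le\frac1{100r},\qquad\lambda\le\frac\nu C,\qquad\zeta\le\frac1C .
\end{equation}
Put $L=md\min\{k,d\}/r$ and $\iota=3se^{-d/(4s)}$. With probability at least $1-\delta$ over the sample and the initialization, gradient descent converges and:
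\begin{enumerate}
\item[(a)] $\err\ge\frac12(e^{-L/2}-\iota)$.
\item[(b)] If $m\le r/(3d\gamma)$, then $\err\ge\frac14-\frac\iota2$.
\item[(c)] If $m\ge Cr/(d\gamma)$, then $\err\le e^{-L/C}+\iota$.
\end{enumerate}
\end{thm}

Condition (\ref{eq:hyper}) holds with inverse polynomial parameters, for instance $\kappa=1/(100r)$, $\nu=\theta/\sqrt{2\log(4Ckn)}$ and $\lambda=\nu/C$. A choice of $\kappa,\nu,\lambda$ that is valid for one width is valid for all smaller widths. Networks can therefore be compared under identical hyperparameters.

As in \cite{BG19}, the sample complexity is the least sample size that succeeds. That is, $m_k(\epsilon,\delta)$ is the least $m\ge1$ for which, with probability at least $1-\delta$, gradient descent converges and $\err\le\epsilon$.

\begin{cor}\label{cor:gap}
Let $0<\epsilon\le\frac1{10}$ and $0<\delta<\frac12$, and assume (\ref{eq:hyper}). There is $C'=C'(\delta)$ such that if $d\ge C's\log(n/\epsilon)$ and $r\ge C'd$, then for all $k\ge1$ and $\gamma\ge1$,
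\[
m_k(\epsilon,\delta)\ge\frac rd\min\left\{\frac1C,\ \max\left\{\frac1{3\gamma},\frac{\log(1/\epsilon)}{\min\{k,d\}}\right\}\right\}.
\]
If also $k\ge C'\log(1/\epsilon)$ and $\gamma\ge C'$, then, with constants depending only on $\delta$,
\[
m_k(\epsilon,\delta)=\Theta\left(1+\frac rd\left(\frac1\gamma+\frac{\log(1/\epsilon)}{\min\{k,d\}}\right)\right).
\]
\end{cor}

To illustrate, fix $\epsilon=\delta=0.1$ and take $s=1$, $r=d^2$ and $\gamma=d$, with $d$ large. Then $m_k=\Theta(d/k)$ for all $k$ between a constant and $d$, and $m_k=O(1)$ for all $k\ge d$. In contrast, $m_2=\Omega(\sqrt n)$ for every margin $\gamma\ge1$. The term $1/\gamma$ shows that such a gap requires the margin to grow as well as the width.

\section{Conclusions}

We determined the margin and the order of the width needed for exact recovery in XORD with filters of any dimension, and the rate at which width replaces data on random inputs. Two restrictions remain. The dynamics are analyzed on complete training sets, which in Sec.~\ref{sec:gap} occur with high probability. The test error is described for $m\le r/(Cd)$, which suffices to locate the sample complexity, but we do not prove that it is monotone for larger $m$. It would be interesting to remove these restrictions and to treat non-orthogonal patterns.

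\begin{thebibliography}{9}
\bibitem{AL23} Z. Allen-Zhu and Y. Li. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. \emph{ICLR}, 2023. arXiv:2012.09816.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. A sharp concentration inequality with applications. \emph{Random Structures and Algorithms}, 16:277--292, 2000.
\bibitem{B97} A. Broder. On the resemblance and containment of documents. \emph{Compression and Complexity of Sequences}, 1997.
\bibitem{BG19} A. Brutzkus and A. Globerson. Why do larger models generalize better? A theoretical perspective via the XOR problem. \emph{ICML}, 2019. arXiv:1810.03037.
\bibitem{BG21} A. Brutzkus and A. Globerson. An optimization and generalization analysis for max-pooling networks. \emph{UAI}, 2021. arXiv:2002.09781.
\bibitem{E23} B. Edelman, S. Goel, S. Kakade, E. Malach and C. Zhang. Pareto frontiers in neural feature learning: data, compute, width, and luck. arXiv:2309.03800, 2023.
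\bibitem{G24} M. Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity: a case study in the XOR problem. \emph{ICLR}, 2024.
\bibitem{JT20} Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. \emph{ICLR}, 2020.
\end{thebibliography}

\appendix

\section{Dynamics on Complete Training Sets}\label{app:dyn}

In this section the training set is complete. All negative examples then have the same output and gradient, and we denote any of them by $x^-$.

Every response changes by integer multiples of $\lambda/m$. Hence, almost surely, the $n$ numbers $|v\cdot o_i|$ are distinct and nonzero for every filter $v$ at every iteration. We assume this throughout. On a complete point, the selected pattern is then unique and has a positive response.

By orthogonality, an iteration acts on $w^{(j)}$ as follows. Each active positive example adds $\lambda/m$ to the response to the pattern selected on it. If $x^-$ is active, it subtracts $\lambda$ from the response to the pattern selected on $x^-$. Responses to opposite patterns change by the opposite amounts, and nothing else changes. For $u^{(j)}$ the signs are reversed.

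\subsection{Proof of Lemma \ref{lem:store}}

The response of $w^{(j)}$ to $p\in\Pp$ changes only when $p$ or $-p$ is selected on an active positive example. The selected response is positive and increases. Thus the sign of $w_t^{(j)}\cdot p$ never changes, and the first claim follows. In particular, $F_t(A)$ is non-decreasing in $t$.

Let $t$ be the first iteration at which $w^{(j)}$ selects $p$ on an active example, say $x^{(i)}$. For every $p'\in A_i$,
\[
w_0^{(j)}\cdot p=w_t^{(j)}\cdot p\ge\sigma(w_t^{(j)}\cdot p')\ge w_0^{(j)}\cdot p'.
\]
Therefore $p=h_j(i)$. \qed

\subsection{Proof of Lemma \ref{lem:cluster}}

Let $\alpha_t$ be the fraction of positive examples that are active at iteration $t$, and let $\beta_t\in\{0,1\}$ indicate that $x^-$ is active. Define
\[
U_t=\lambda\sum_{t'<t}(\beta_{t'}-\alpha_{t'}),\qquad D_t=\max_{t'\le t}U_{t'}-U_t .
\]
Recall that $\lambda\le\theta$.

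\emph{The $u$ filters.} A response to a positive pattern that lies in $(0,\theta]$ is lowered by an amount in $[0,\lambda]$. So all responses to positive patterns stay in $[-\theta,\theta]$.

Put $e_t^j=u_t^{(j)}\cdot q_j-U_t$. We show by induction that $U_t\ge0$, that $u_0^{(j)}\cdot q_j\le e_t^j\le2\theta$, and that the responses of $u^{(j)}$ to negative patterns other than $\pm q_j$ have not changed. This holds at $t=0$. If it holds at $t$, then $q_j$ is still the negative pattern with the largest response.

If $\beta_t=1$, then $U_{t+1}\ge U_t$. If $\beta_t=0$, then $N_t(x^-)\le-1$, so $\sum_jb(u_t^{(j)})\ge1$. In this case
\begin{equation}\label{eq:low}
kU_t\ge1-2\kappa\qquad\text{and}\qquad kU_{t+1}\ge1-3\kappa .
\end{equation}
In both cases $U_{t+1}\ge0$.

Let $\alpha'\le\alpha_t$ be the fraction of positive examples that are active and on which $u^{(j)}$ selects $q_j$. No other negative pattern is selected, and $e^j_{t+1}=e^j_t+\lambda(\alpha_t-\alpha')\ge e^j_t$. If $u_t^{(j)}\cdot q_j>\theta$, then $q_j$ is selected on all examples, so $e^j_{t+1}=e^j_t$. Otherwise $e^j_{t+1}\le u_{t+1}^{(j)}\cdot q_j\le\theta+\lambda\le2\theta$. This completes the induction and proves item 2.

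The sequence $U_t$ decreases only when $\beta_t=0$, and $U_t\le\lambda t$. Hence (\ref{eq:low}) also gives the lower bounds in item 1.

\emph{The $w$ filters.} We show by induction that $b(w_t^{(j)})\le\theta+D_t$, and that at most one negative pattern has a response above $\theta$. Let $q$ attain $b(w_t^{(j)})$. The responses to negative patterns other than $\pm q$ lie in $[-\theta,\theta]$ and do not change in this iteration. The response to $q$ changes by an amount
\[
\Delta\in[-\lambda,\ \lambda(\alpha_t-\beta_t)]=[-\lambda,\ U_t-U_{t+1}].
\]
Since $D_t+U_t-U_{t+1}\le D_{t+1}$, its new value lies in $[-\theta,\theta+D_{t+1}]$. This completes the induction. For $t<T_0$ we have $\Delta\le0$, which gives the second claim of item 3.

\emph{The upper bound on $U_t$.} Suppose that $U_{t+1}>\max_{t'\le t}U_{t'}$. Then $\beta_t=1$ and $D_t\le\lambda$. Since $N_t(x^-)>-1$,
\[
kU_t\le\sum_jb(u_t^{(j)})<1+\sum_jb(w_t^{(j)})\le1+2\kappa .
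\]
So $kU_{t+1}\le1+3\kappa$ at every new maximum, which proves item 1. Finally, $D_t=0$ for $t\le T_0$, and $D_t\le6\theta$ afterwards by item 1. Hence $b(w_t^{(j)})\le7\theta$. \qed

\subsection{Outputs and Convergence}

Assume $\cE$. Lemma \ref{lem:cluster} implies that for every point $x$,
\begin{equation}\label{eq:sandwich}
F_t(A_x)-1-5\kappa\le N_t(x)\le F_t(A_x)+7\kappa .
\end{equation}
If $x$ is complete, the output of $u^{(j)}$ is at least $b(u^{(j)})$, and that of $w^{(j)}$ is at most $b(w^{(j)})$ plus its term in $F_t(A_x)$. Thus $N_t(x)\le F_t(A_x)+N_t(x^-)$. At convergence this gives
\begin{equation}\label{eq:complete}
N_T(x)\le F_T(A_x)-1\qquad\text{for complete }x .
\end{equation}

Call $(t,j)$ a \emph{push} of example $i$ if $x^{(i)}$ is active at iteration $t$ and $w_t^{(j)}$ selects a positive pattern on it. Let $T_+$ be the number of iterations with $\alpha_t>0$.

\begin{lem}\label{lem:conv}
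Assume $\cE$.
\begin{enumerate}
\item Each example has at most $m(\gamma+1+6\kappa)/\lambda$ pushes.
\item If $T_+<\infty$, then gradient descent converges and $T\le2T_++(1+3\kappa)/(k\lambda)$.
\item If for each $i$ there are $j$, $t$ and $p\in A_i$ with $w_t^{(j)}\cdot p>7\theta$, then gradient descent converges.
\end{enumerate}
\end{lem}
\begin{proof}
1. A push $(t,j)$ raises the $j$th term of $F_t(A_i)$ by at least $\lambda/m$. By (\ref{eq:sandwich}), pushes occur only while $F_t(A_i)<\gamma+1+5\kappa$. One iteration contains at most $k\le m\kappa/\lambda$ of them.

2. For every $t$ we have $\sum_{t'<t}\beta_{t'}=\sum_{t'<t}\alpha_{t'}+U_t/\lambda\le T_++(1+3\kappa)/(k\lambda)$. Each iteration with positive loss has $\alpha_t>0$ or $\beta_t=1$.

3. By Lemmas \ref{lem:store} and \ref{lem:cluster}, from iteration $t$ on, filter $j$ selects a positive pattern on $x^{(i)}$. By item 1, each $x^{(i)}$ is active only finitely often. Now apply item 2.
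\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Initialization Guarantees}

Let $\cF$ be the $\sigma$-algebra generated by the filters $u_0^{(j)}$, the responses of the $w_0^{(j)}$ to negative patterns, and the numbers $w_0^{(j)}\cdot h_j$. It determines $\cE$ and the set of aligned indices. Applying a signed permutation of $o_1,\dots,o_r$ to a single $w$ filter preserves both the initial distribution and these variables. Hence, given $\cF$, the $h_j$ are independent and uniform on $\Pp$.

\begin{lem}\label{lem:share}
Let $c_1,\dots,c_k\in[0,1]$ be $\cF$-measurable, with $c_j=1$ for aligned $j$. Let $0<\tau<\frac1{2r}$. With probability at least $1-2r\rho(\tau)^k$, every $p\in\Pp$ satisfies $\sum_{j:h_j=p}c_j>\tau\sum_jc_j$.
\end{lem}
\begin{proof}
Fix $p$, and put $X_j=\one[h_j=p]$ and $I=\KL(\tau\|\frac1{2r})$. The minimum of $\E e^{z(\tau-X_1)}$ equals $e^{-I}$ and is attained at some $z>0$. By Markov's inequality and the concavity of $y\mapsto y^{c_j}$,
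\[
\prob\Big[\sum_jc_j(\tau-X_j)\ge0\ \Big|\ \cF\Big]\le\prod_j\E\big[e^{zc_j(\tau-X_j)}\mid\cF\big]\le e^{-I\sum_jc_j}\le e^{-IK}.
\]
Since $K\sim\mathrm{Bin}(k,r/n)$, we have $\E e^{-IK}=\rho(\tau)^k$. Take a union bound over $p$.
\end{proof}

\subsection{Generalization on the Two Classes}

Assume $\cE$, the event of Lemma \ref{lem:explore}, and convergence. A negative point $x$ contains some negative pattern, so Lemma \ref{lem:cluster} gives
\[
N_T(x)\le7\kappa-\frac k{8s}U_T\le7\kappa-\frac{1-3\kappa}{8s}<0 .
\]
By (\ref{eq:sandwich}), all positive points are classified correctly if
\begin{equation}\label{eq:goal}
F_T(\{p\})>1+5\kappa\qquad\text{for all }p\in\Pp .
\end{equation}
It remains to prove convergence and (\ref{eq:goal}).

\subsection{Diverse Training Sets}\label{app:diverse}

All positive examples have the same output and gradient, so we may take $m=1$. Assume for now only $\cE$ and $K\ge1$. By Lemma \ref{lem:store}, every push of filter $j$ is on $h_j$.

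We claim that an aligned filter always selects $h_j$ on the positive example. It does so at $t=0$, when the example is active because $N_0\le\kappa<\gamma$. From then on its response to $h_j$ exceeds $\max\{b(w_0^{(j)}),\lambda\}$. As long as it selects $h_j$, its largest response to a negative pattern is only ever lowered, by at most $\lambda$. So $b(w_t^{(j)})\le\max\{b(w_0^{(j)}),\lambda\}$, and the claim follows by induction.

By Lemma \ref{lem:conv}, $\lambda KT_+\le\gamma+1+6\kappa$ and gradient descent converges. Define
\[
g_j=(w_T^{(j)}-w_0^{(j)})\cdot h_j,\qquad G=\sum_jg_j,\qquad G_p=\sum_{j:h_j=p}g_j .
\]
Then $0\le g_j\le\lambda T_+$, with $g_j=\lambda T_+$ for aligned $j$. By (\ref{eq:complete}) we have $F_T(\Pp)\ge\gamma+1$. Together with $F_0\le\kappa$ and Lemma \ref{lem:conv}, this gives
\begin{equation}\label{eq:G}
\gamma+1-\kappa\le G\le\gamma+1+6\kappa,\qquad G_p\le F_T(\{p\})\le G_p+\kappa .
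\end{equation}

The outputs on the two training points depend only on the $u$ filters, the responses of the $w$ filters to negative patterns, and the numbers $w_t^{(j)}\cdot h_j$. The same is true of the updates of these quantities. Hence $T_+$ and the $g_j$ are $\cF$-measurable. Apply Lemma \ref{lem:share} with $c_j=g_j/(\lambda T_+)$ on $\cE\cap\{K\ge1\}$, and $c_j=1$ elsewhere. On the resulting event, $G_p>\tau_+G\ge1+5\kappa$ for all $p$. This proves (\ref{eq:goal}).

When $K>rk/(4n)$, Lemma \ref{lem:conv} gives
\[
T\le\frac{8n(\gamma+1+6\kappa)}{rk\lambda}+\frac{1+3\kappa}{k\lambda}\le\frac{10n(\gamma+1)}{rk\lambda}.
\]
For aligned $j$, the final response to $h_j$ is at least $\lambda T_+\ge G/k\ge\gamma/k$. The responses in the other $n-1$ directions are at most $\kappa/k$ in absolute value. So the tangent of the angle is at most $\kappa\sqrt{n-1}/\gamma$. This proves case (a).

\subsection{Partly Diverse Training Sets}

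Assume $\cE$. By Lemma \ref{lem:share}, with $c_j$ the indicator that $j$ is aligned, we may assume that $K_p>\tau K$ for all $p$. In case (c), assume also that each $w_0^{(j)}$ has some response above $\lambda$. This fails with probability at most $k(\lambda/\nu)^n$.

Let $T_1$ be the first iteration at which some example is inactive. Before $T_1$, a non-aligned $w$ filter selects the same negative pattern on all examples. Its updates cancel and it does not move.

We claim that for aligned $j$, the pattern $h_j$ has the largest response for all $t\le T_1$. Let $\mu_j\ge\mu$ be the fraction of positive examples containing $h_j$. If the claim holds at $t<T_1$, the response to $h_j$ increases by $\lambda\mu_j$.
\begin{itemize}
\item In case (b), the top negative pattern is selected on all other examples, so its response changes by $-\lambda\mu_j$. Thus $b(w_{t+1}^{(j)})\le\max\{b(w_t^{(j)}),\lambda\mu_j\}<w_{t+1}^{(j)}\cdot h_j$.
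\item In case (c), the response to any other positive pattern increases by at most $\lambda(1-\mu_j)\le\lambda\mu_j$. Since $T_1\le T_0$, also $b(w_{t+1}^{(j)})\le\max\{b(w_0^{(j)}),\lambda\}<w_0^{(j)}\cdot h_j$.
\end{itemize}
This proves the claim. Every iteration before $T_1$ therefore contains a push, and $T_1<\infty$ by Lemma \ref{lem:conv}.

We have $U_{T_1}=0$, so $N_{T_1}(x^-)\ge-2\kappa$ and the inactive example is positive. By (\ref{eq:sandwich}),
\[
\gamma\le F_{T_1}(\Pp)+7\kappa\le\lambda T_1K+8\kappa .
\]
Consequently, for all $p\in\Pp$,
\[
F_{T_1}(\{p\})\ge\lambda T_1\mu K_p>\mu\tau(\gamma-8\kappa)=1+5\kappa .
\]
In particular, some filter has a response to $p$ above $1/k>7\theta$. Gradient descent converges by Lemma \ref{lem:conv}, and (\ref{eq:goal}) follows because $F_t$ is non-decreasing. \qed

\section{Proofs of Theorem \ref{thm:small} and Corollary \ref{cor:xord}}

\begin{proof}[Proof of Theorem \ref{thm:small}]
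The event $\cE\cap\{K\ge1\}$ has probability at least $1-\zeta-(s/n)^k$. On it, Sec.~\ref{app:diverse} gives convergence and (\ref{eq:G}). If $G_p<\tau_-G$, then $F_T(\{p\})<1$, and by (\ref{eq:complete}) all complete points with $A_x=\{p\}$ are misclassified. We find such a $p$ in each case.

Condition (a) says that $\tau_->\frac1{2r}$, and some $p$ has $G_p\le G/(2r)$. Under (b), some $p$ has $G_p=0$.

Under (c), responses change by multiples of $\lambda$, so none of them ever falls below its initial absolute value. Hence $b(w_t^{(j)})\ge b(w_0^{(j)})$, and a non-aligned filter never selects a positive pattern. It follows that $G_p/G=K_p/K$ for all $p$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:xord}]
Here $\theta=\lambda=2\eta$ and $\nu^2=2\sigma_g^2\le\eta^2/(128k)$, so $\zeta\le8ke^{-256k}\le(3/4)^k$. Also $\xi=3e^{-k\psi(1/2)}\le3(3/4)^k$ and $\rho\ge3/4$. The upper bound follows from Theorem \ref{thm:main}(a), and the claim for small $\gamma$ from Theorem \ref{thm:small}(a).

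For the lower bound, fix $p$ and let $Y_j=\one[j\text{ aligned}]\,(\one[h_j=p]-\tau_-)$. These variables are IID and bounded, take both signs, and have positive mean. By Cram\'er's theorem,
\[
\prob[K_p<\tau_-K]=\prob\Big[\sum_jY_j<0\Big]=\Big(\min_{z\ge0}\E e^{-zY_1}\Big)^{k+o(k)}=\rho(\tau_-)^{k+o(k)} .
\]
The other requirements of Theorem \ref{thm:small}(c) fail with probability at most $\zeta+2^{-k}+8ke^{-64k}$, which is exponentially smaller.
\end{proof}

\section{Proofs of Theorem \ref{thm:curve} and Corollary \ref{cor:gap}}

Put $a=\delta/17$ and take $C$ sufficiently large in terms of $a$. The assumptions imply $r\ge Cd$, $s\le r$ and $\kappa\le1/(100m)$.

The $\cD_+$-probability of any event is at most twice its $\pi^d$-probability. For a set of positive points it is at least the $\pi^d$-probability. In particular, a fixed positive pattern lies in $A_i$ with probability at most $\varphi=d/(2r)$, and $m\varphi\le1/(2C)\le a/6$.

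\subsection{Initialization and Sample Guarantees}

Under $\pi^d$, a point is incomplete or negative with probability at most $2se^{-d/(4s)}+2^{-d}\le\iota$. Under $\cD_-$, it is incomplete with probability at most $\iota$. So the training set is complete except with probability $3m\iota\le9n^{2-C/4}\le a$.

Call a pair $(j,i)$ \emph{lucky} if $w_0^{(j)}\cdot h_j(i)>\max\{b(w_0^{(j)}),\lambda\}$.

\begin{lem}\label{lem:lucky}
For each fixed $j$, with probability at least $1-3a$ all the pairs $(j,i)$ are lucky.
\end{lem}
\begin{proof}
Rank the $n$ directions by the absolute response of $w_0^{(j)}$. The ranking is uniformly random. Let $J=\lfloor an/s\rfloor$, which is at least $an/(2s)$ for large $C$. Except with probability $sJ/n\le a$, the first $J$ directions are all positive. In that case $J$ positive patterns have a response above $b(w_0^{(j)})$. The probability that some $A_i$ misses all of them is at most
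\[
2m\Big(1-\frac J{4r}\Big)^d\le2ne^{-ad/(8s)}\le2n^{1-aC/8}\le a .
\]
Finally, $\prob[b(w_0^{(j)})\le\lambda]\le\lambda/\nu\le a$.
\end{proof}

Define
\[
B=\frac{1+8k/d}{a},\qquad R_{ji}=\sum_{i'=1}^m\sum_{i''=1}^m\one\big[h_j(i')\in A_i\cap A_{i''}\big].
\]
Call $(j,i)$ \emph{clean} if the following four conditions hold.
\begin{enumerate}
\item[(C1)] $(j,i)$ is lucky.
\item[(C2)] For all $i'\ne i$, we have $h_j(i)\notin A_{i'}$ and $h_j(i')\notin A_i$.
\item[(C3)] At most $B$ indices $j'$ have $h_{j'}(i)=h_j(i)$.
\item[(C4)] $\sum_{j'}R_{j'i}\le2k$.
\end{enumerate}

\begin{lem}\label{lem:clean}
With probability at least $1-12a$, at least $km/2$ pairs are clean.
\end{lem}
\begin{proof}
Fix $(j,i)$. Condition (C1) fails with probability at most $3a$. The pattern $h_j(i')$ depends only on $w_0^{(j)}$ and $A_{i'}$, so it is independent of the other examples. Hence (C2) fails with probability at most $2m\varphi$.

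For (C3), let $d_i$ be the number of directions represented in $A_i$. Under $\pi^d$, each position contributes a new positive direction with conditional probability at least $\frac12(1-d/r)\ge\frac14$. By the Chernoff bound, $\prob[d_i<d/8]\le2e^{-d/32}\le a$. Condition on $A_i$ and $w_0^{(j)}$, and choose $d_i$ orthogonal patterns of $A_i$ that include $h_j(i)$. For $j'\ne j$, the responses of $w_0^{(j')}$ to them are IID, so $h_{j'}(i)=h_j(i)$ with probability at most $1/d_i$. When $d_i\ge d/8$, the count in (C3) thus has conditional mean at most $aB$. By Markov's inequality, (C3) fails with probability at most $2a$ in total.

For (C4), the term $i'=i''=i$ of $R_{j'i}$ equals $1$. There are $3(m-1)$ terms with $|\{i,i',i''\}|=2$, each of mean at most $\varphi$. The remaining terms have mean at most $\varphi^2$. So $R_{j'i}-1$ is non-negative with mean at most $4m\varphi$. By Markov's inequality, (C4) fails with probability at most $4m\varphi$.

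Altogether, $(j,i)$ is not clean with probability at most $5a+6m\varphi\le6a$. Apply Markov's inequality to the number of such pairs.
\end{proof}

From now on assume that $\cE$ holds, the training set is complete, all pairs $(1,i)$ are lucky, and at least $km/2$ pairs are clean. This has probability at least $1-(1+1+3+12)a=1-\delta$. All remaining probabilities are over a test point.

\subsection{Optimization}

By Lemmas \ref{lem:store} and \ref{lem:cluster}, if $(j,i)$ is lucky then $w_t^{(j)}$ selects a positive pattern on $x^{(i)}$ for all $t\le T_0$. If $T_0$ were infinite, items 1 and 2 of Lemma \ref{lem:conv} would then give convergence, a contradiction. So $T_0$ is finite, and
\begin{equation}\label{eq:escape}
\frac{\lambda T_0}m\ge\frac{1-3\kappa}{km}>7\theta .
\end{equation}

Fix $i$. If $x^{(i)}$ is active at all $t<T_0$, then by (\ref{eq:escape}) the response of $w_{T_0}^{(1)}$ to some pattern of $A_i$ exceeds $7\theta$. Otherwise, (\ref{eq:sandwich}) gives $F_t(A_i)\ge\gamma-7\kappa>7\kappa$ for some $t$, and again some filter has such a response. By item 3 of Lemma \ref{lem:conv}, gradient descent converges.

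\subsection{Lower Bounds on the Test Error}

(a) Let $H=\{h_j(i):j\le k,\ i\le m\}$. Then $|H|\le m\min\{k,d\}$ and $|H|\le2r$. Since $1-y\ge e^{-2y}$ on $[0,\frac12]$, a point drawn from $\pi^d$ avoids $H$ with probability
\[
\Big(1-\frac{|H|}{4r}\Big)^d\ge e^{-|H|d/(2r)}\ge e^{-L/2}.
\]
For such a point, $F_T(A_x)\le\kappa$ by Lemma \ref{lem:store}. If it is also complete and positive, it is misclassified by (\ref{eq:complete}). So the error under $\cD_+$ is at least $e^{-L/2}-\iota$.

(b) Let $M_p=F_T(\{p\})-F_0(\{p\})\ge0$. Each push adds $\lambda/m$ to $\sum_pM_p$. By Lemma \ref{lem:conv},
\[
\sum_pM_p\le m(\gamma+1+6\kappa)\le3m\gamma .
\]
Under $\pi^d$, the mean of $\sum_{p\in A_x}M_p$ is therefore at most $3m\gamma d/(4r)\le\frac14$. With probability at least $\frac12$ this sum is at most $\frac12$, and then $F_T(A_x)\le\kappa+\frac12<1$. By (\ref{eq:complete}), the error under $\cD_+$ is at least $\frac12-\iota$.

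\subsection{Upper Bound on the Test Error}

We first show that every clean pair receives its share of the margin.

\begin{lem}\label{lem:heavy}
If $(j,i)$ is clean, then $w_T^{(j)}\cdot h_j(i)\ge\gamma/(4k)$.
\end{lem}
\begin{proof}
By Lemma \ref{lem:store}, a response of $w^{(j')}$ to $p\in A_i$ increases only if $p=h_{j'}(i')$ for some $i'$. In one iteration it increases by at most
\[
\frac\lambda m\,|\{i'':p\in A_{i''}\}|\le\frac\lambda mR_{j'i}.
\]
By (C4) and (\ref{eq:sandwich}), $N_t(x^{(i)})\le8\kappa+2k\lambda t/m$. Hence $x^{(i)}$ is active at every iteration $t\le t^*$, where $t^*=\gamma m/(4k\lambda)$.

By Lemma \ref{lem:store} and (C2), the only positive pattern that $w^{(j)}$ can select on $x^{(i)}$ in these iterations is $h_j(i)$. By (C1), it does select it for $t\le\min\{T_0,t^*\}$. If $T_0<t^*$, then by (\ref{eq:escape}) the response to $h_j(i)$ exceeds $7\theta$ from iteration $T_0$ on. By Lemma \ref{lem:cluster}, the selection then continues up to $t^*$. So the final response is at least $\lambda t^*/m=\gamma/(4k)$.
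\end{proof}

Let $H_j=\{h_j(i):(j,i)\text{ is clean}\}$. By (C2), different clean pairs with the same $j$ give different patterns. Thus $\sum_j|H_j|\ge km/2$, while $|H_j|\le m$. Also by (C2), a pattern in $\bigcup_jH_j$ occurs in exactly one training example. By (C3), it therefore lies in at most $B$ of the sets $H_j$.

For $x\sim\pi^d$, let $Z$ be the number of indices $j$ with $H_j\cap A_x\ne\emptyset$. Since $md\le4r$, and $1-e^{-y}\ge y/2$ on $[0,1]$,
\[
\E Z=\sum_j\Big[1-\Big(1-\frac{|H_j|}{4r}\Big)^d\Big]\ge\sum_j\frac{d|H_j|}{8r}\ge\frac{kmd}{16r}.
\]

We use the following inequality of Boucheron, Lugosi and Massart \cite{BLM}. Let $Y\ge0$ be a function of independent variables $x_1,\dots,x_d$. Suppose there are functions $Y_l$, not depending on $x_l$, with $0\le Y-Y_l\le1$ and $\sum_l(Y-Y_l)\le Y$. Then
\[
\prob[Y\le\E Y-z]\le e^{-z^2/(2\E Y)}\qquad\text{for }0<z\le\E Y .
\]

Let $Z_l$ be the value of $Z$ after deleting $x_l$. Then $0\le Z-Z_l\le B$. Each index counted by $Z$ is lost for at most one $l$, so $\sum_l(Z-Z_l)\le Z$. The inequality thus applies to $Z/B$. Using $B\le9k/(a\min\{k,d\})$, we get
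\[
\prob[Z\le\E Z/2]\le e^{-\E Z/(8B)}\le e^{-aL/1152}\le e^{-L/C}.
\]

If $Z>\E Z/2$ and $m\ge Cr/(d\gamma)$, then Lemma \ref{lem:heavy} gives
\[
F_T(A_x)\ge\frac{\gamma Z}{4k}\ge\frac{\gamma md}{128r}\ge2,
\]
and $N_T(x)>0$ by (\ref{eq:sandwich}). So the error under $\cD_+$ is at most $2e^{-L/C}$. Complete negative points have output $N_T(x^-)\le-1$, so the error under $\cD_-$ is at most $\iota$. This proves (c), and completes the proof of Theorem \ref{thm:curve}. \qed

\subsection{Proof of Corollary \ref{cor:gap}}

For large $C'$ we have $d\ge Cs\log n$ and $\iota\le3n(\epsilon/n)^{C'/4}\le\epsilon/2$.

Let $m\ge1$ be at most the stated lower bound. Then Theorem \ref{thm:curve} applies, and either $L\le\log(1/\epsilon)$ or $m\le r/(3d\gamma)$. With probability at least $1-\delta>\delta$, we get $\err\ge\frac12(\sqrt\epsilon-\epsilon/2)>\epsilon$ in the first case, and $\err\ge\frac14-\frac\epsilon4>\epsilon$ in the second. So this $m$ does not succeed, which proves the lower bound.

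Now let $k\ge C'\log(1/\epsilon)$ and $\gamma\ge C'$, with $C'\ge C(1+3C)$. The minimum in the lower bound is then attained by its second term. Take
\[
m=\left\lceil\frac{Cr}d\left(\frac1\gamma+\frac{\log(2/\epsilon)}{\min\{k,d\}}\right)\right\rceil\le\frac{(1+3C)\,r}{C'd}\le\frac r{Cd}.
\]
By Theorem \ref{thm:curve}(c), with probability at least $1-\delta$ gradient descent converges and $\err\le\epsilon/2+\iota\le\epsilon$. Together with the lower bound and $m_k\ge1$, this proves the corollary. \qed

\end{document}
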